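# Tight Duality Gaps for Robust Packing Semi-Definite Programs under Norm-Bounded and $\ell_p$ Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how badly the principle "primal worst equals dual best" can fail for packing semi-definite programs in $n$ variables. The nominal coefficient matrices are positive semi-definite, each is perturbed independently, and the right-hand side is certain and positive definite. The gap is the ratio of the optimistic dual value to the robust value.

Suppose first that the perturbations are $P_i^T\Delta_iP_i$, with $\Delta_i$ of order $k$ in the unit ball of a normalized unitarily invariant norm. The worst gap is then, within absolute constants, the norm of a projection of rank $\min\{k,\lceil\sqrt{\ln 2n}\rceil\}$. For the Frobenius norm and unrestricted $k$, its order is $(\ln n)^{1/4}$.

Suppose next that the data are affinely parameterized, with positive semi-definite directions and any number of parameters in an $\ell_p$ ball, $1<p<\infty$. The worst gap is then asymptotic to $\kappa_p(\ln n)^{1+1/p}$ for an explicit constant $\kappa_p$. For ellipsoids, $\kappa_2=4/(3\sqrt\pi)$. In particular, a sufficient condition for convexity of the robust characteristic cone stated by Jeyakumar and Li is false, and it does not even guarantee a bounded gap.

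**Key words.** Robust optimization, packing semi-definite programs, optimistic dual, duality gap, randomized rounding.

**AMS subject classification.** 90C22, 90C17, 90C46

## 1 Introduction

A packing semi-definite program has the form

$$(UP)\qquad \max\Big\{c^Tx:\ \sum_{i=1}^n x_iA_i\preceq B,\ x\ge0\Big\},$$

where $c$ has positive entries and $B\succ0$ lies in $S^m$, the space of symmetric $m\times m$ matrices. Suppose that each $A_i$ is only known to lie in a compact convex set $\mathcal V_i\subset S^m$. The *robust counterpart* of (UP) and the *optimistic counterpart* of its dual are

$$(RP)\qquad v_R=\sup\Big\{c^Tx:\ x\ge0,\ \sum_{i=1}^n x_iA_i\preceq B\ \ \forall A_i\in\mathcal V_i\Big\},$$

$$(ODP)\qquad v_O=\inf_{A_i\in\mathcal V_i}\ \inf_{F\succeq0}\big\{\mathrm{Tr}(BF):\ \mathrm{Tr}(A_iF)\ge c_i,\ i=1,\dots,n\big\}.$$

We assume that each $\mathcal V_i$ contains a nonzero positive semi-definite matrix. Then $0<v_R\le v_O<\infty$, and we call $v_O/v_R$ the *gap*.

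The study of the equality $v_R=v_O$ goes back to Beck and Ben-Tal [3]. For general uncertain semi-definite programs, Jeyakumar and Li [6] showed that strong duality holds for all linear objectives exactly when a robust characteristic cone is closed and convex. They proved that this cone is convex under spectral norm uncertainty. They also asserted convexity for affinely parameterized data with positive semi-definite directions [6, Proposition 4.1].

For linear programs, $v_O/v_R$ is the adaptivity gap of a problem with no first-stage variables. Bertsimas, Goyal and Lu [4] related it to a measure of non-convexity. Awasthi, Goyal and Lu [1] bounded it by $O(\log n\log(m+n))$ under column-wise and constraint-wise uncertainty.

In this paper we find the worst gap in the packing versions of both settings of [6]. First, we consider **norm-bounded uncertainty**:

$$\mathcal V_i=\{A_i^{(0)}+P_i^T\Delta P_i:\ \Delta\in S^k,\ \|\Delta\|\le1\},\qquad A_i^{(0)}\succeq0,\quad P_i\in\mathbb R^{k\times m}.\tag{1.1}$$

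Here $\|\cdot\|$ is a normalized unitarily invariant norm. That is, $\|\Delta\|=g(\lambda(\Delta))$, where $\lambda(\Delta)$ is the vector of eigenvalues and $g$ is a norm on $\mathbb R^k$, invariant under permutations and sign changes, with $g(e_1)=1$. Let $\varphi(r)$ be the norm of an orthogonal projection of rank $r$.

Theorem 3.1 shows that the supremum $\gamma(n,\|\cdot\|)$ of the gap, over all $m$ and all data, satisfies

$$\frac{\varphi(r)}{252}\le\gamma(n,\|\cdot\|)\le17\,\varphi(r),\qquad r=\min\big\{k,\lceil\sqrt{\ln 2n}\,\rceil\big\}.$$

For the Schatten $p$-norm, $\varphi(r)=r^{1/p}$.

Second, we consider **affinely parameterized data**:

$$\mathcal V_i=\Big\{A_i^{(0)}+\sum_{j=1}^k u^jA_i^{(j)}:\ \|u\|_p\le1\Big\},\qquad A_i^{(j)}\succeq0,\quad j=0,\dots,k.\tag{1.2}$$

Let $\gamma_p(n)$ be the supremum of the gap over all $m$, $k$ and all data. For fixed $1<p<\infty$, Theorems 4.1 and 4.2 give

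$$\gamma_p(n)=(\kappa_p+o(1))(\ln n)^{1+1/p},\qquad \kappa_p=\frac{(p-1)^{1/p-1}}{\Gamma(2+1/p)}.\tag{1.3}$$

Third, we show that (1.3) also describes Schatten norm uncertainty when $\Delta$ may occur repeatedly in a coefficient. It further gives the exponent of $\ln n$ for every lattice norm whose concavity index lies in $(1,\infty)$.

Imposing $\Delta\succeq0$ in (1.1), or $u\ge0$ in (1.2), changes neither $v_R$ nor $v_O$. So the results also hold for one-sided perturbations, where every realization is positive semi-definite. Our extremal examples have $A_i^{(0)}=0$.

Section 2 expresses both values through support functions and gives two small examples. Sections 3 and 4 treat (1.1) and (1.2), respectively. Section 5 lists open questions, and the Appendix proves a sampling lemma.

## 2 Duality for Robust Packing SDPs

Put $h_i(F)=\max_{A\in\mathcal V_i}\mathrm{Tr}(AF)$. Our assumption gives $h_i(F)\ge0$ for $F\succeq0$, and $h_i(I)>0$. By definition,

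$$v_O=\inf\{\mathrm{Tr}(BF):\ F\succeq0,\ h_i(F)\ge c_i,\ i=1,\dots,n\}.\tag{2.1}$$

The robust value is obtained by letting the multiplier split into pieces. This is the packing form of the separation argument in [6, Theorem 2.1].

**Lemma 2.1.** *The value $v_R$ is the minimum of $\sum_l\mathrm{Tr}(BF_l)$ over finite families $F_l\succeq0$ such that $\sum_lh_i(F_l)\ge c_i$ for all $i$.*

*Proof.* A vector $x\ge0$ is feasible for (RP) if and only if $\sum_ix_ih_i(F)\le\mathrm{Tr}(BF)$ for all $F\succeq0$. Summing this over an admissible family gives $c^Tx\le\sum_l\mathrm{Tr}(BF_l)$.

Conversely, let $H$ be the convex hull of the compact set $\{(h_i(F))_i:F\succeq0,\ \mathrm{Tr}(BF)=1\}$. It suffices to show that $c\in v_RH-\mathbb R^n_+$. If this fails, separation gives a nonzero $x\ge0$ with $c^Tx>v_R\max_{y\in H}x^Ty$. The maximum is positive, so we may scale $x$ to make it $1$. Then $x$ is feasible and $c^Tx>v_R$, a contradiction. □

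By (2.1) and Lemma 2.1, duplicating a variable changes neither value. Hence the worst gaps are nondecreasing in $n$.

**Remark 2.1.** In the format of [6], (UP) minimizes $-c^Tx$ subject to
$$\mathrm{diag}(B,0)+\sum_ix_i\,\mathrm{diag}(-A_i,e_ie_i^T)\succeq0.$$
Its robust characteristic cone is
$$D=\{(c,t):\ \exists F\succeq0 \text{ with } c_i\le h_i(F)\ \forall i,\ t\ge\mathrm{Tr}(BF)\}.$$
Any small positive $x$ is a robust Slater point, so $D$ is closed by [6, Theorem 2.3]. Moreover, $v_O$ is the least $t$ with $(c,t)\in D$, and $v_R$ is the least $t$ with $(c,t)\in\mathrm{co}\,D$. Thus the gap measures the non-convexity of $D$.

The first example below refutes [6, Proposition 4.1]. The second shows that the assumption $A_i^{(0)}\succeq0$ cannot be dropped.

**Example 2.1.** Let $B=I_2$ and $c=(1,1)$. Let $A_1=\mathrm{diag}(u^1,2u^2)$ with $\|u\|_2\le1$, and let $A_2=\mathrm{diag}(2,0)$.

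The robust constraints are $x_1+2x_2\le1$ and $2x_1\le1$, so $v_R=3/4$. On the other hand,
$$v_O=\min\{z_1+z_2:\ z\ge0,\ z_1^2+4z_2^2\ge1,\ 2z_1\ge1\}=\frac{2+\sqrt3}{4}.$$
Hence $D$ is not convex. Yet, after replacing $u$ by $-u$, the data of Remark 2.1 satisfy the hypotheses of [6, Proposition 4.1]. The proof given there averages two parameter vectors with different weights in different coordinates. This operation preserves boxes, but not general convex sets.

**Example 2.2.** Let $B=I_2$ and $c=(1,\dots,1)\in\mathbb R^5$. Let $A_1=-\frac34I+\Delta$, where the Frobenius norm satisfies $\|\Delta\|_{\rm Fr}\le1$. Let $A_2,\dots,A_5$ be the certain matrices
$$\tfrac14I\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \tfrac14I\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The first paragraph of the proof of Lemma 2.1 needs no positivity. Applied to $2e_1e_1^T$ and $2e_2e_2^T$, it gives $v_R\le4$.

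Suppose $F\succeq0$ has trace $t$ and satisfies the last four dual constraints. Then $|F_{11}-F_{22}|\le t/4$ and $2|F_{12}|\le t/4$, so $\|F\|_{\rm Fr}\le3t/4$ and $h_1(F)\le0$. Therefore $v_O=+\infty$. The same argument works when $\Delta$ is restricted to be diagonal.

## 3 The Gap under Norm-Bounded Uncertainty

Throughout this section the sets $\mathcal V_i$ are given by (1.1). Every admissible $\Delta$ satisfies $\Delta\preceq I$, and every rank-one orthogonal projection is admissible. Therefore

$$h_i(F)\le\mathrm{Tr}(A_i^{(0)}F)+\mathrm{Tr}(P_iFP_i^T)\quad\text{for }F\succeq0,\tag{3.1}$$

with equality when $F$ has rank one. In particular, the robust constraint is $\sum_ix_i(A_i^{(0)}+P_i^TP_i)\preceq B$ for every norm. Only the optimistic dual depends on the norm.

The function $\varphi$ is nondecreasing and subadditive, with $\varphi(1)=1$. Write $\Lambda_r(X)$ for the sum of the $r$ largest eigenvalues of $X$. Taking $\Delta$ to be a rank-$r$ projection divided by $\varphi(r)$ gives

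$$h_i(F)\ge\mathrm{Tr}(A_i^{(0)}F)+\Lambda_r(P_iFP_i^T)/\varphi(r).\tag{3.2}$$

Next, keep the $d$ largest singular values of an admissible $\Delta$, set the others to zero, and average over permutations. This shows that those $d$ values sum to at most $d/\varphi(d)$. By von Neumann's trace inequality,

$$0\preceq X\preceq\alpha I,\quad \mathrm{rank}\,X\le d,\quad \|\Delta\|\le1\quad\Longrightarrow\quad\mathrm{Tr}(\Delta X)\le\alpha d/\varphi(d).\tag{3.3}$$

Our first lemma supplies the upper bound.

**Lemma 3.1.** *Let $\bar F\succeq0$, and let $r\le k$ be a positive integer with $r^2\ge\ln 2n$. There is $F\succeq\bar F$ such that $\mathrm{Tr}(BF)\le17\,\mathrm{Tr}(B\bar F)$ and*
$$\Lambda_r(P_iFP_i^T)\ge\mathrm{Tr}(P_i\bar FP_i^T),\qquad i=1,\dots,n.$$

*Proof.* Put $\Sigma_i=P_i\bar FP_i^T$. Call $i$ *flat* if $\Lambda_r(\Sigma_i)<\frac1{10}\mathrm{Tr}\,\Sigma_i$. Let $W=\frac1r\sum_{t=1}^rg_tg_t^T$, where the $g_t$ are independent centered Gaussian vectors with covariance $\bar F$.

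[**Flat indices**]. Fix a flat $i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_i/\mathrm{Tr}\,\Sigma_i$, and put $s=\sum_{j\le r}\lambda_j<0.1$. Since $\lambda_j\le s/r$ for $j>r$,
$$\sum_{j>r}\lambda_j\ge0.9,\qquad\sum_{j>r}\lambda_j^2\le\frac{s(1-s)}r\le\frac{0.09}r.$$
The variable $Y=\mathrm{Tr}(P_iWP_i^T)/\mathrm{Tr}\,\Sigma_i$ has the law of $\frac1r\sum_{j,t}\lambda_j\xi_{jt}^2$, with independent standard normal $\xi_{jt}$. Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain for $\theta>0$
$$\mathbb Ee^{-\theta Y}\le\prod_{j>r}(1+2\theta\lambda_j/r)^{-r/2}\le\exp(-0.9\,\theta+0.09\,\theta^2/r^2).$$
The choice $\theta=10r^2/3$ gives $\mathbb P(Y\le0.3)\le e^{-r^2}\le1/(2n)$.

[**Choice of the multiplier**]. With probability at least $1/2$, every flat $i$ satisfies $\mathrm{Tr}(P_iWP_i^T)\ge0.3\,\mathrm{Tr}\,\Sigma_i$. Since $\mathbb EW=\bar F$, some such outcome also has $\mathrm{Tr}(BW)\le2\,\mathrm{Tr}(B\bar F)$. Fix it, and let
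$$F=10\bar F+\tfrac{10}3W.$$
Then $\mathrm{Tr}(BF)\le17\,\mathrm{Tr}(B\bar F)$. The function $\Lambda_r$ is monotone for $\preceq$. If $i$ is not flat, the first summand gives the required inequality. If $i$ is flat, the second does, because $W$ has rank at most $r$. □

For the lower bound we need a small family of subspaces such that every multiplier is uniformly small on one of them.

**Lemma 3.2.** *Let $m=2d$. There is a family of at most $e^{10d^2}$ matrices $V\in\mathbb R^{m\times d}$ with $V^TV=I_d$ that has the following property. For every $F\succeq0$ of trace $1$, some member satisfies $V^TFV\preceq(18/d)I_d$.*

*Proof.* [**The family**]. For each $M\in\mathbb Z^{m\times m}$ with $\|M\|_{\rm Fr}\le2m$, let the columns of $V_M$ be orthonormal right singular vectors for the $d$ smallest singular values of $M$. Then
$$\|MV_M\|_{\rm spec}\le2m/\sqrt d=2\sqrt{2m}.$$
Each such $M$ has $\sum_{a,b}|M_{ab}|\le2m^2$. So their number is at most
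$$\sum_{M\in\mathbb Z^{m\times m}}2^{\,2m^2-\sum|M_{ab}|}=12^{m^2}\le e^{10d^2}.$$

[**Rounding**]. Round the entries of $mF^{1/2}$ independently and without bias to adjacent integers. Call the result $M$, and put $E=M-mF^{1/2}$. Then $\|E\|_{\rm Fr}\le m$, so $\|M\|_{\rm Fr}\le2m$.

For unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(x^TEy\ge\frac32\sqrt m)\le e^{-9m/2}$. The unit sphere has a $\frac14$-net with at most $9^m$ points, and $\|E\|_{\rm spec}$ is at most twice the maximum of $x^TEy$ over pairs of net points [12, Chapter 4]. Since $81<e^{9/2}$, some outcome has $\|E\|_{\rm spec}\le3\sqrt m$. For that outcome,
$$\|F^{1/2}V_M\|_{\rm spec}\le\frac{2\sqrt2+3}{\sqrt m}<\frac6{\sqrt m}.$$
Squaring completes the proof. □

**Theorem 3.1. (Worst Gap for Unitarily Invariant Norms)** *For $n,k\ge1$ and every normalized unitarily invariant norm on $S^k$, the worst gap under (1.1) satisfies*
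$$\frac{\varphi(r)}{252}\le\gamma(n,\|\cdot\|)\le\min\{\varphi(k),\,17\varphi(r)\},\qquad r=\min\big\{k,\lceil\sqrt{\ln2n}\,\rceil\big\}.$$

*Proof.* [**Upper bound**]. Let $\bar F$ be the sum of an optimal family in Lemma 2.1. Then $\mathrm{Tr}(B\bar F)=v_R$, and (3.1) gives
$$\mathrm{Tr}(A_i^{(0)}\bar F)+\mathrm{Tr}(P_i\bar FP_i^T)\ge c_i.$$
By (3.2) and $A_i^{(0)}\succeq0$, the matrix $\varphi(k)\bar F$ is feasible in (2.1). This proves the bound $\varphi(k)$ and settles the case $r=k$. If $r<k$, take $F$ from Lemma 3.1. By (3.2), $\varphi(r)F$ is feasible, and its cost is at most $17\varphi(r)v_R$.

[**Lower bound**]. Let $d=\min\{k,\lfloor\sqrt{(\ln n)/10}\rfloor\}$. If $d=0$, then $\varphi(r)\le r\le4$, and the bound holds because every gap is at least $1$.

Suppose $d\ge1$. Either $d=k$, or $\ln n<10(d+1)^2\le40d^2$. In both cases $r\le7d$, so $\varphi(r)\le7\varphi(d)$.

Introduce one variable for each $V$ in Lemma 3.2; there are at most $n$ of them. Take $B=I_{2d}$, $c_V=1$ and $A_V^{(0)}=0$. Let $P_V$ be $V^T$ with $k-d$ zero rows appended.

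The rank-one matrices $F_l=e_le_l^T/d$, $1\le l\le2d$, satisfy $\sum_lh_V(F_l)=\|V\|_{\rm Fr}^2/d=1$. Hence $v_R\le2$. By Lemma 3.2 and (3.3), every $F\succeq0$ has $h_V(F)\le18\,\mathrm{Tr}(F)/\varphi(d)$ for some $V$. Hence $v_O\ge\varphi(d)/18$. The gap is therefore at least $\varphi(d)/36\ge\varphi(r)/252$. □

**Remark 3.1. (Comparison with earlier results)** For the spectral norm, $\varphi(k)=1$ and there is no gap, in agreement with [6, Theorem 3.1].

The Gaussian matrix $W$ is the standard tool for approximate rank reduction; see Barvinok [2] and So, Ye and Zhang [11]. Their results need rank of order $\ln n$ for constant distortion. They would give $O(\sqrt{\ln n})$ for the Frobenius norm, whereas the true order is $(\ln n)^{1/4}$. The saving comes from retaining $\bar F$. Then $W$ is needed only for flat indices, where the failure probability is $e^{-r^2}$ instead of $e^{-\Theta(r)}$.

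The rounding step of Lemma 3.2 is an elementary form of a known covering estimate for Schatten balls [5].

## 4 The Gap under Affinely Parameterized Data

Fix $1<p<\infty$ and put
$$q=\frac p{p-1},\qquad L=\ln n,\qquad b_p=p^{1/p}q^{1/q}=p(p-1)^{-1/q}.$$
We shall use the identities

$$\int_0^\infty(1-e^{-t^q})\frac{dt}{t^2}=\Gamma(1/p),\qquad\kappa_p=\frac{b_p}{(1+1/p)\Gamma(1/p)}.\tag{4.1}$$

The first follows by integrating by parts and substituting $s=t^q$.

The upper bound needs only the following property. For some constant $C$, every $i$ and every finite family $G_\nu\succeq0$,

$$\Big(\sum_\nu h_i(G_\nu)^q\Big)^{1/q}\le C\,h_i\Big(\sum_\nu G_\nu\Big).\tag{4.2}$$

Under (1.2) we have
$$h_i(F)=\mathrm{Tr}(A_i^{(0)}F)+\big\|(\mathrm{Tr}(A_i^{(j)}F))_{j\ge1}\big\|_q.$$
Each of the two summands satisfies (4.2) with $C=1$, since $(s+t)^q\ge s^q+t^q$ for $s,t\ge0$. By Minkowski's inequality, so does $h_i$.

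**Theorem 4.1. (Upper Bound)** *If (4.2) holds, then*
$$v_O\le C(\kappa_p+o(1))(\ln n)^{1+1/p}\,v_R,$$
*where the $o(1)$ term depends only on $p$ and $n$. Under (1.2), this holds with $C=1$.*

*Proof.* After scaling the $\mathcal V_i$ and $B$, we may assume that $c_i=1$ and $v_R=1$. Lemma 2.1 then gives a probability vector $(y_l)$ and matrices $F_l\succeq0$ with $\mathrm{Tr}(BF_l)=1$ such that
$$\sum_ly_la_{il}\ge1,\qquad\text{where }a_{il}=h_i(F_l).$$
Put $a_i=\max_la_{il}\ge1$. Fix $\varepsilon\in(0,1)$, and choose $T>1$ so that the integral in (4.1) over $[1/T,T]$ is at least $(1-\varepsilon)\Gamma(1/p)$. Let
$$K=\frac{b_p}{(1-\varepsilon)^2\,\Gamma(1/p)}.$$

[**Poisson rounding**]. Let $\Pi$ be a Poisson process of pairs $(l,z)$, with $1/(nL)\le z\le L$, whose intensity is
$$y_l\,K\,(\ln(nLz))^{1/p}\,\frac{dz}{z^2}.$$
It is almost surely finite, and

$$\mathbb E\sum_{(l,z)\in\Pi}z=\frac K{1+1/p}\big(\ln(nL^2)\big)^{1+1/p}.\tag{4.3}$$

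Put $Y_i=\sum_{(l,z)\in\Pi}(za_{il})^q$.

[**Failure probability**]. We claim that $\mathbb P(Y_i<1)\le e\,a_i/n$ once $n$ is large in terms of $p$ and $\varepsilon$. Let $\ell=\ln(n/a_i)\le L$. The claim is trivial if $\ell\le1$, so assume $\ell>1$ and put $\theta=(p-1)\ell$. The Laplace functional of a Poisson process gives
$$-\ln\mathbb Ee^{-\theta Y_i}=K\sum_ly_l\int_{1/(nL)}^L\big(1-e^{-\theta(za_{il})^q}\big)(\ln(nLz))^{1/p}\frac{dz}{z^2}.$$

Retain only those $l$ with $a_{il}\ge\varepsilon$. For them, $\sum y_la_{il}\ge1-\varepsilon$. Substitute $t=\theta^{1/q}a_{il}z$ and retain only $t\in[1/T,T]$. Since $1<\ell\le L$ and $1/q<1$, the corresponding $z$ lie in $[1/(La_i),L]$ for large $n$. They therefore belong to the range of integration and satisfy $\ln(nLz)\ge\ell$. Consequently,
$$-\ln\mathbb Ee^{-\theta Y_i}\ge K(1-\varepsilon)^2\Gamma(1/p)\,\ell^{1/p}\theta^{1/q}=p\ell.$$
Markov's inequality gives $\mathbb P(Y_i<1)\le e^{\theta-p\ell}=a_i/n$, which proves the claim.

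[**Repair**]. Form the family consisting of

- the matrices $zF_l$ for $(l,z)\in\Pi$, and
- for each $i$ with $Y_i<1$, one matrix $F_l/a_i$ with $a_{il}=a_i$.

Let $F$ be its sum. By (4.2), $CF$ is feasible in (2.1). The matrices of the second kind have expected total cost at most $\sum_i(e\,a_i/n)/a_i=e$. By (4.1) and (4.3),
$$v_O\le C\Big((1-\varepsilon)^{-2}\kappa_p(L+2\ln L)^{1+1/p}+e\Big).$$
Since $\varepsilon$ is arbitrary, the theorem follows. □

For the matching example, let $\mathbb P_a$ be the law of a random set $J\subseteq[n]=\{1,\dots,n\}$ that contains each element independently with probability $1/a$. The next lemma is an exponential tilting estimate of Cramér type.

**Lemma 4.1.** *Let $a\ge2$ and $s_1,\dots,s_n\ge0$. Put*
$$\Phi=\sum_j(1-e^{-s_j}),\qquad\Psi=\sum_js_je^{-s_j},\qquad\eta=\sqrt{8\Phi/(a-1)}.$$
*Then $X=\sum_{j\in J}s_j$ satisfies*
$$\mathbb P_a\Big(X\le\frac\Psi{a-1}+\eta\Big)\ge\frac34\exp\Big(\frac\Psi a-\frac\Phi{a-1}-\eta\Big).$$

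*Proof.* From $\ln(1-x)\ge-x/(1-x)$ we get
$$\mathbb Ee^{-X}=\prod_j\Big(1-\frac{1-e^{-s_j}}a\Big)\ge e^{-\Phi/(a-1)}.$$
Let $\mathbb Q$ have density $e^{-X}/\mathbb Ee^{-X}$ with respect to $\mathbb P_a$. Under $\mathbb Q$ the events $j\in J$ are independent, with probabilities $e^{-s_j}/(a-1+e^{-s_j})$.

So the $\mathbb Q$-mean $\mu$ of $X$ lies in $[\Psi/a,\Psi/(a-1)]$. The variance is at most $2\Phi/(a-1)$, because $s^2e^{-s}\le2(1-e^{-s})$. By Chebyshev's inequality, $\mathbb Q(|X-\mu|\le\eta)\ge3/4$. The same event has $\mathbb P_a$-probability at least $\frac34e^{\mu-\eta}\,\mathbb Ee^{-X}$, and the result follows. □

**Theorem 4.2. (Matching Lower Bound)** *For $1<p<\infty$, there are instances of (1.2) with $n$ variables, diagonal data and $m=k=n$ whose gap is at least $(\kappa_p-o(1))(\ln n)^{1+1/p}$.*

*Proof.* Fix $\varepsilon\in(0,1/10)$. Throughout, $n$ is large and implied constants depend only on $p$ and $\varepsilon$.

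[**Construction**]. Let $\mathcal A$ be the set of powers of $1+1/L$ in $[2,n^{1-\varepsilon}]$, so that $|\mathcal A|\le2L^2$. For each $a\in\mathcal A$, draw $N=\lfloor n/(2L^2)\rfloor$ independent sets from $\mathbb P_a$.

To each sampled pair $i=(a,J)$ attach a variable with $c_i=1$, $A_i^{(0)}=0$ and
$$A_i^{(j)}=a\,e_je_j^T\ \ (j\in J),\qquad A_i^{(j)}=0\ \ (j\notin J).$$
Take $B=I_n$, and duplicate variables until there are $n$. In terms of the diagonal $z\ge0$ of $F$, problem (2.1) minimizes $Z=\sum_jz_j$ subject to

$$\sum_{j\in J}(az_j)^q\ge1\quad\text{for all sampled }(a,J).\tag{4.4}$$

With probability tending to $1$, the sample has the following two properties.

(i) Every sampled pair satisfies $|J|\ge(1-\varepsilon)n/a$.

(ii) Every $z\ge0$ that satisfies (4.4) and $Z\le L^2$ also satisfies

$$\mathbb P_a\Big(\sum_{j\in J}(az_j)^q\le1-\varepsilon\Big)\le\frac{aL^8}n\quad\text{for all }a\in\mathcal A.\tag{4.5}$$

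Property (i) follows from the Chernoff bound, since $n/a\ge n^\varepsilon$. For (ii), apply Lemma A.1 for each $a$, with $w_j=(az_j)^q$ and $W=aL^2$. Here we use $\min\{w_j,1\}\le az_j$ and $N\ge n/L^3$.

Fix such a sample. By (i), the matrices $e_je_j^T/((1-\varepsilon)n)$, $j\in[n]$, form an admissible family in Lemma 2.1. Thus $v_R\le1/(1-\varepsilon)$.

[**A bound at each scale**]. Let $z\ge0$ satisfy (4.4) and $Z\le L^2$. Put
$$\Phi(\tau)=\sum_j\big(1-e^{-(\tau z_j)^q}\big).$$
We claim that

$$\Phi(\tau)\ge(1-4\varepsilon)\,b_p\,\tau\,(\ln(n/\tau))^{1/p}\qquad\text{for }n^\varepsilon\le\tau\le n^{1-\varepsilon}.\tag{4.6}$$

Fix $\tau$, and put $\ell=\ln(n/\tau)\in[\varepsilon L,L]$ and $R=b_p\tau\ell^{1/p}$. Use the notation of Lemma 4.1 with $s_j=(\tau z_j)^q$, and note that $\Psi\le\Phi$. Suppose that $\Phi<(1-4\varepsilon)R$.

Choose $a\in\mathcal A$ such that

$$\Psi+2\varepsilon R\le\tau^qa^{1-q}\le\Psi+3\varepsilon R.\tag{4.7}$$

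This is possible for the following reason. Both bounds lie in $[\varepsilon R,R]$, and their ratio is at least $1+\varepsilon$. So the real solutions $a$ are all $\Theta(\tau\ell^{-1/q})$, lie in $[2,\tau]$, and include a power of $1+1/L$.

For this $a$ we have
$$R/a=\Theta(L),\qquad\eta=O(\sqrt L),\qquad \frac R{a-1}-\frac Ra=o(1).$$
The event in (4.5) is $\{X\le(1-\varepsilon)(\tau/a)^q\}$. It contains the event in Lemma 4.1, because (4.7) gives
$$(1-\varepsilon)(\tau/a)^q\ge\frac{\Psi+\varepsilon R}a\ge\frac\Psi{a-1}+\eta.$$

The weighted arithmetic–geometric mean inequality gives $a\ell+\tau^qa^{1-q}\ge R$. Together with (4.7), this yields
$$\Phi-\Psi<R-\tau^qa^{1-q}-\varepsilon R\le a\ell-\varepsilon R.$$
By Lemma 4.1, the probability in (4.5) is therefore at least
$$\exp\big(-\ell+\varepsilon R/a-O(\sqrt L)\big)=\frac\tau n\,e^{\Omega(L)}>\frac{aL^8}n.$$
This contradicts (4.5) and proves (4.6).

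[**Integration over scales**]. By (4.1) and (4.6),
$$\Gamma(1/p)\,Z=\int_0^\infty\Phi(\tau)\frac{d\tau}{\tau^2}\ge(1-4\varepsilon)\,b_p\int_{\varepsilon L}^{(1-\varepsilon)L}\ell^{1/p}\,d\ell.$$
Hence $Z\ge(1-7\varepsilon)\kappa_pL^{1+1/p}$. For large $n$ this bound also holds when $Z>L^2$, since $p>1$. The gap is therefore at least $(1-8\varepsilon)\kappa_pL^{1+1/p}$, and $\varepsilon$ is arbitrary. □

Theorems 4.1 and 4.2 together prove (1.3). Our first corollary shows that Theorem 3.1 depends on $\Delta$ occurring only once in each coefficient.

**Corollary 4.1. (Repeated Blocks)** *Let $1<p<\infty$. Suppose that $\mathcal V_i$ consists of the matrices $A_i^{(0)}+\sum_tP_{it}^T\Delta P_{it}$, where $A_i^{(0)}\succeq0$ and $\Delta\in S^k$ has Schatten $p$-norm at most $1$. The worst gap, over all matrix sizes and numbers of summands, is $(\kappa_p+o(1))(\ln n)^{1+1/p}$.*

*Proof.* Here $h_i(F)$ is $\mathrm{Tr}(A_i^{(0)}F)$ plus the Schatten $q$-norm of $\sum_tP_{it}FP_{it}^T$. McCarthy's inequality [8] states that $\mathrm{Tr}\,(X+Y)^q\ge\mathrm{Tr}\,X^q+\mathrm{Tr}\,Y^q$ for $X,Y\succeq0$ and $q\ge1$. So (4.2) holds with $C=1$, and Theorem 4.1 applies.

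Conversely, the matrices $P_{ij}=\sqrt a\,e_je_j^T$, $j\in J$, reproduce the functions $h_i$ in the proof of Theorem 4.2. □

We finally consider other shapes of parameter sets. Let $\sigma$ be a lattice norm on finitely supported sequences, meaning that $|v|\le|v'|$ implies $\sigma(v)\le\sigma(v')$. It is *$s$-concave* if, for some $C$ and all finite families,
$$\Big(\sum_\nu\sigma(v_\nu)^s\Big)^{1/s}\le C\,\sigma\Big(\Big(\sum_\nu|v_\nu|^s\Big)^{1/s}\Big).$$
Its *concavity index* is the infimum of all such $s\ge1$.

We use Krivine's theorem in its lattice form [7, 10]. If the concavity index is $q$, then for every $k$ and $\varepsilon>0$ there are disjointly supported vectors $f_1,\dots,f_k$ with

$$\|t\|_q\le\sigma\Big(\sum_jt_jf_j\Big)\le(1+\varepsilon)\|t\|_q\qquad\text{for all }t\in\mathbb R^k.\tag{4.8}$$

The theorem applies to the completion. By truncating, rescaling and taking absolute values, we may take the $f_j$ nonnegative and finitely supported.

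**Corollary 4.2. (General Lattice Norms)** *Let $\sigma$ have concavity index $q\in(1,\infty)$, and let $p=q/(q-1)$. Let $\gamma_\sigma(n)$ be the worst gap, over all $m$ and $k$, when the ball in (1.2) is replaced by $\{u\in\mathbb R^k:u^Tv\le\sigma(v)\ \forall v\in\mathbb R^k\}$. Then*
$$\gamma_p(n)\le\gamma_\sigma(n)\le(\ln n)^{1+1/p+o(1)}.$$

*Proof.* Now $h_i(F)=\mathrm{Tr}(A_i^{(0)}F)+\sigma\big((\mathrm{Tr}(A_i^{(j)}F))_{j\ge1}\big)$. For nonnegative vectors, $(\sum_\nu v_\nu^s)^{1/s}\le\sum_\nu v_\nu$. So $s$-concavity implies (4.2) with exponent $s$. Applying Theorem 4.1 with $s$ arbitrarily close to $q$ gives the upper bound.

For the lower bound, take an instance of (1.2) and vectors as in (4.8). Replace its directions by $\tilde A_i^{(\nu)}=\sum_jf_j(\nu)A_i^{(j)}\succeq0$. On positive semi-definite matrices, the new support functions lie between $h_i$ and $(1+\varepsilon)h_i$. By (2.1) and Lemma 2.1, the gap falls by a factor of at most $1+\varepsilon$. □

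**Remark 4.1. (Comparison with earlier results)** The closest bound is the $O(\log n\log(m+n))$ bound of [1], which concerns linear programs and allows more general uncertainty sets. For the sets (1.2), formula (1.3) lowers the exponent, does not involve $m$, covers non-commuting matrices and has the exact leading constant.

Randomized rounding followed by repair, and random set systems as gap examples, are standard techniques from set cover. The intensity $dz/z^2$ is the Lévy measure of a $1$-stable law.

## 5 Conclusion and Further Research

The equality of robust and optimistic values under spectral norm uncertainty does not extend to Frobenius balls or to ellipsoids, even for packing programs. What survives is a gap that is bounded independently of the matrix size. In the Euclidean case its worst order is $(\ln n)^{1/4}$ for a single norm-bounded block. It is $(\ln n)^{3/2}$ for repeated blocks and for affinely parameterized data.

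Three questions are not settled here:

- What is the sharp constant in Theorem 3.1?
- How does the leading term of (1.3) change when $k$ is much smaller than $n$?
- How does the gap pass from Theorem 3.1 to Corollary 4.1 as the number of repetitions of $\Delta$ grows?

## Appendix: A Sampling Lemma

The proof below uses Maurey's empirical method [9]. Write $w(J)=\sum_{j\in J}w_j$ and $L=\ln n$.

**Lemma A.1.** *Fix $\varepsilon\in(0,1)$, and let $n$ be large in terms of $\varepsilon$. Let $W\ge1$ and $1\le N\le n$, and draw $J_1,\dots,J_N$ independently from a law $\pi$ on subsets of $[n]$. With probability at least $1-1/n$, every $w\in\mathbb R_+^n$ with*
$$\sum_j\min\{w_j,1\}\le W\qquad\text{and}\qquad w(J_t)\ge1\ \ (t=1,\dots,N)$$
*satisfies $\pi\{J:w(J)\le1-\varepsilon\}\le WL^3/N$.*

*Proof.* [**A finite family**]. Put $T=\lceil16WL/\varepsilon^2\rceil$ and $\beta=1-\varepsilon/2$. Let $\mathcal N$ consist of the vectors
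$$\hat w=\frac WT\sum_{s=1}^Te_{j_s},\qquad j_s\in\{0,1,\dots,n\},\quad e_0=0.$$
Call $\hat w$ *bad* if $\hat w(J_t)\ge\beta$ for all $t$, although $\pi\{J:\hat w(J)<\beta\}>WL^3/(2N)$. The probability that $\mathcal N$ contains a bad vector is at most $(n+1)^Te^{-WL^3/2}\le1/n$. Fix a sample for which there is no bad vector.

[**Approximation**]. Let $w$ satisfy the hypotheses. Replacing $w_j$ by $\min\{w_j,1\}$ affects neither the hypotheses nor the conclusion, so assume $\sum_jw_j\le W$. Let $\mathcal E=\{J:w(J)\le1-\varepsilon\}$. We may assume $\pi(\mathcal E)>0$.

Draw $j_1,\dots,j_T$ independently, taking the value $j\in[n]$ with probability $w_j/W$ and the value $0$ otherwise. For each $J$, the variable $(T/W)\hat w(J)$ is binomial with mean $(T/W)w(J)$.

The Chernoff bound gives, for each $t$,
$$\mathbb P(\hat w(J_t)<\beta)\le e^{-\varepsilon^2T/(8W)}\le n^{-2}.$$
For $J\in\mathcal E$, Chebyshev's inequality gives
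$$\mathbb P(\hat w(J)\ge\beta)\le\frac{4W}{\varepsilon^2T}\le\frac1{4L}.$$
By Markov's inequality, $\pi\{J\in\mathcal E:\hat w(J)\ge\beta\}\le\pi(\mathcal E)/2$ with probability at least $1-1/(2L)$.

Since $N/n^2+1/(2L)<1$, some $\hat w\in\mathcal N$ satisfies $\hat w(J_t)\ge\beta$ for all $t$ and $\pi\{J:\hat w(J)<\beta\}\ge\pi(\mathcal E)/2$. This vector is not bad, so $\pi(\mathcal E)\le WL^3/N$. □
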